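# An Adaptive Stochastic Mirror Descent Algorithm for Convex Problems with Functional Constraints that Does Not Need Unbiased Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-smooth convex problems with several functional constraints, in the model where function values are exact and subgradients are random. The known $O(\varepsilon^{-2})$ estimate for adaptive stochastic mirror descent requires these subgradients to be unbiased and bounded. For Euclidean norms we replace both assumptions by one geometric condition: the linear span of the first few answers of the oracle must come close to the gradient. The answers may be rescaled by unknown factors of either sign, drawn from a wrong distribution, mixed with a majority of adversarial vectors, or covered by arbitrarily large symmetric noise of low rank. In each case the proposed algorithm has no error floor, and its complexity is dimension-free and of order $\varepsilon^{-2}$ up to logarithms. For every rate at which the span approaches the gradient, we determine the oracle complexity up to absolute constants in the accuracy and in the number of calls. If this rate is unknown, the algorithm loses at most one logarithmic factor.

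## 1 Introduction

First-order methods are used for large non-smooth convex problems because their steps are cheap and their complexity need not depend on the dimension. Mirror descent [20] is the basic method of this kind, and it keeps its rate when subgradients are replaced by unbiased random estimates [19].

Functional constraints can be handled by Polyak's rule [22] of switching between the objective and a violated constraint. Stochastic versions were studied by Lan and Zhou [14] and, with adaptive step-sizes, by Bayandina et al. [5]. Alkousa [2] uses any violated constraint in place of the most violated one. In his model, the values of the objective and of the constraints are available exactly, and the stochastic subgradients are unbiased and bounded by $M$. The resulting estimate is $O(M^2\Theta_0^2/\varepsilon^2)$ steps, where $\Theta_0$ measures the size of the domain.

Other work allows noisy constraint values [6], heavy tails [15] or Markovian sampling [11], or saves evaluations of the components of a maximum [4, 7, 12]. In all these results, the answers of the oracle average to a true subgradient.

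This property is lost when gradients come from a surrogate model, a wrong sampling distribution or untrusted workers. Guarantees based on such gradients alone generally have an error floor [1, 8]. One can ignore them and use only values, but the dimension then enters the complexity [24]. The closest earlier works combine the two sources. Guided evolutionary strategies [16] and prior-guided zeroth-order methods [9, 18] take finite differences along surrogate gradients, and Zeno [26] ranks suspect gradients by function values. To our knowledge, these works give no dimension-free $\varepsilon^{-2}$ rate for non-smooth problems.

This paper shows that, in the model of [2], unbiasedness is not needed. Let $\varphi_i$ bound the mean squared Euclidean distance from the gradient to the span of $i$ answers of the oracle.

* Without knowing $\varphi$, the proposed algorithm finds an $\varepsilon$-solution in $N$ steps as soon as $\frac1N\sum_{i<N}\varphi_i\le\varepsilon^2/(36\Theta_0)^2$. A step reads at most $1+\ln N$ answers on average (Theorem 2).
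* The Euclidean assumptions of [2] give $\varphi_i=M^2/(i+1)$, and so do many biased oracles. If only a fraction $p$ of the answers is honest, $M^2$ becomes $M^2/p$. For some unbiased oracles our bound is smaller than $M^2\Theta_0^2/\varepsilon^2$ by an arbitrarily large factor (Section 5).
* For every sequence $\varphi$, a tuned version of the algorithm matches a lower bound valid for all randomized methods (Theorems 3 and 4).

Two ingredients are borrowed. Projecting the gradient onto surrogate directions by finite differences appears in [9, 18]. Removing bias by random truncation of a series goes back to [17, 23]. It is used in optimization in [4, 13, 21], and together with adaptive step-sizes in [11]. Those works start from approximations that already converge to the required vector. Our contributions are the span condition, the estimator that makes it sufficient, and the matching lower bound.

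Section 2 states the problem and the oracle model, and Section 3 recalls the known algorithm. Section 4 presents the modification and its analysis. Section 5 contains examples, and Section 6 contains the lower bounds.

## 2 Problem Statement and Mirror Descent Basics

Let $Q\subset\mathbb R^n$ be compact and convex, and let $f,g_1,\dots,g_m$ be convex and continuous on $Q$. Put $g=\max_j g_j$. We assume that the problem

$$f(x)\to\min_{x\in Q,\ g(x)\le0}\tag{1}$$

has a solution $x_*$. No Slater condition is needed. A point $x\in Q$ is an *$\varepsilon$-solution* if $f(x)-f(x_*)\le\varepsilon$ and $g(x)\le\varepsilon$. A random point is an *expected $\varepsilon$-solution* if the first inequality holds in expectation and the second almost surely.

We may assume that $Q$ has interior points, by passing to its affine hull and projecting the answers of the oracle. We fix a cube $z^0+[-\varrho,\varrho]^n\subset Q$. Its size does not enter the complexity bounds.

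The norm $\|\cdot\|$ is Euclidean. Let $d$ be continuously differentiable and $1$-strongly convex on $Q$, and put

$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad \mathrm{Mirr}_x(v)=\arg\min_{y\in Q}\{\langle v,y\rangle+V_x(y)\}.$$

As in [2], we know a constant $\Theta_0$ such that $V_x(y)\le\Theta_0^2$ for all $x,y\in Q$. The diameter of $Q$ is therefore at most $\sqrt2\,\Theta_0$. The adaptive step along a vector $v^k$ is

$$x^{k+1}=\mathrm{Mirr}_{x^k}(h_kv^k),\qquad h_k=\Theta_0\Big(\sum_{t\le k}\|v^t\|^2\Big)^{-1/2},\tag{2}$$

with $x^{k+1}=x^k$ as long as the sum is zero.

**Lemma 1** (see [2, 5]). *For any vectors $v^k$, any $T$ and any $x\in Q$,*

$$\sum_{k<T}\langle v^k,x^k-x\rangle\le2\Theta_0\Big(\sum_{k<T}\|v^k\|^2\Big)^{1/2}.$$

*Proof.* Discard the initial zero vectors, and sum the mirror-step inequalities

$$\langle v^k,x^k-x\rangle\le\frac{h_k}{2}\|v^k\|^2+\frac{V_{x^k}(x)-V_{x^{k+1}}(x)}{h_k}.$$

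The first terms add up to at most $\Theta_0(\sum_{k<T}\|v^k\|^2)^{1/2}$. Since $1/h_k$ is non-decreasing, the second terms add up to at most $\Theta_0^2/h_{T-1}$, which is the same quantity. ∎

**The oracle.** Let $\psi$ denote any of the functions $f,g_1,\dots,g_m$. A method may ask for the exact value $\psi(y)$. It may also call the first-order oracle for $\psi$ repeatedly at a point $y$, and so read a *stream* of random vectors $G_1,G_2,\dots$. The stream may depend on the whole past, and its terms may be dependent. The oracle does not know in advance where the method will stop reading.

The assumption of [2, 5] is that the $G_i$ are independent copies of a vector $G$ with

$$\mathbb EG\in\partial\psi(y),\qquad\|G\|\le M\ \text{ a.s.}\tag{3}$$

We replace it by the following condition. Let $\varphi_0\ge\varphi_1\ge\dots$ be a sequence tending to zero, which we call a *profile*.

**Span condition.** For every $\psi$ and every interior point $y$ at which $\psi$ is differentiable, conditionally on the past,

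$$\mathbb E\,\mathrm{dist}^2\big(\nabla\psi(y),\ \mathrm{span}\{G_1,\dots,G_i\}\big)\le\varphi_i,\qquad i=0,1,2,\dots\tag{4}$$

For $i=0$ this says that $\psi$ is Lipschitz with constant $L:=\sqrt{\varphi_0}$. Condition (4) places no restriction on the lengths or signs of the answers. We show in Section 5 that (3) implies (4) with $\varphi_i=M^2/(i+1)$.

## 3 The Known Adaptive Stochastic Mirror Descent Algorithm

Step $k$ is called *productive* if all constraints are at most $\varepsilon$ at the current point, and *non-productive* otherwise.

**Algorithm 1** ([2, Algorithm 2]).

1. If $g(x^k)\le\varepsilon$, let $v^k$ be one answer of the oracle for $f$ at $x^k$. Otherwise let $v^k$ be one answer for any $g_j$ with $g_j(x^k)>\varepsilon$.
2. Make the step (2).
3. Stop once the number $N$ of steps satisfies $N\ge\frac{2\Theta_0}{\varepsilon}(\sum_{k<N}\|v^k\|^2)^{1/2}$, and return the mean of the productive points.

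The following statement is made in [2], for an arbitrary norm and its dual.

**Theorem 1** (as stated in [2, Theorem 2]). *Under (3), Algorithm 1 makes at most $\lceil4M^2\Theta_0^2/\varepsilon^2\rceil$ steps and returns an expected $\varepsilon$-solution.*

**Remark 1.** We do not use Theorem 1, and we do not keep its stopping rule, which can fire too early. Take $Q=[-1,1]$, $d(x)=x^2/2$, $\Theta_0=\sqrt2$, $x^0=0$, $f(x)=x$ and $g\equiv-1$. Let $G$ equal $\varepsilon/3$ or $2-\varepsilon/3$ with equal probabilities. With probability $1/2$ the algorithm stops after one step and returns $0$, so its expected error is at least $1/2$. With a fixed number of steps, the order $M^2\Theta_0^2/\varepsilon^2$ is correct at constant confidence (Remark 3).

## 4 A Modification That Does Not Need Unbiased Subgradients

We use the oracle only to suggest directions. Exact values give the derivative of $\psi$ along each direction, and hence the projection of the gradient onto the span of the answers. An accurate projection at every step would be too expensive, so we stop reading at a random moment and reweight. Successive corrections to the projection are orthogonal, and this keeps the second moment small.

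The parameters are the number of steps $N$ and numbers $1=\pi_1\ge\dots\ge\pi_K>0$. The *default choice* is $K=N$ and $\pi_i=1/i$. Put

$$\lambda=\frac1{\sqrt N},\qquad\tau=\frac{\lambda\varrho}{4(m+1)n^2N\sum_{i\le K}\pi_i^{-1}}.$$

**Algorithm 2.** Start from any $x^0\in Q$. For $k=0,\dots,N-1$:

1. Draw $z$ uniformly from $z^0+[-\varrho/2,\varrho/2]^n$, and put $y^k=(1-\lambda)x^k+\lambda z$.
2. If $g(y^k)\le\varepsilon$, put $\psi_k=f$ (productive step). Otherwise put $\psi_k=g_j$ for any $j$ with $g_j(y^k)>\varepsilon$ (non-productive step).
3. Draw an independent $R\in\{1,\dots,K\}$ with $\mathbb P(R\ge i)=\pi_i$. Read $G_1,\dots,G_R$ for $\psi_k$ at $y^k$.
4. Compute their Gram–Schmidt vectors $e_1,\dots,e_R$, with $e_i=0$ if $G_i$ lies in the span of the earlier answers.
5. Make the step (2) with
$$v^k=\sum_{i=1}^R\frac1{\pi_i}\,\frac{\psi_k(y^k+\tau e_i)-\psi_k(y^k)}{\tau}\,e_i.$$

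Return the productive point $y^k$ with the smallest value of $f$, if there is one.

Given the past, $y^k$ is uniform on a cube of side $\lambda\varrho$. So all $m+1$ functions are almost surely differentiable at $y^k$. Also $y^k+w\in Q$ whenever $\|w\|_\infty\le\lambda\varrho/2$, so all queries lie in $Q$.

Let $\mathcal H_k$ be the history up to and including the choice of $y^k$ and $\psi_k$. With the convention $\pi_0^{-1}=0$, denote

$$\nabla_k=\nabla\psi_k(y^k),\qquad u^k=\sum_{i=1}^R\frac{\langle\nabla_k,e_i\rangle}{\pi_i}\,e_i,\qquad\sigma^2=\sum_{i=0}^{K-1}\big(\pi_{i+1}^{-1}-\pi_i^{-1}\big)\varphi_i .$$

The term $i=0$ shows that $\sigma\ge L$.

**Lemma 2.** *We have $\|\mathbb E[u^k\mid\mathcal H_k]-\nabla_k\|\le\sqrt{\varphi_K}$ and $\mathbb E[\|u^k\|^2\mid\mathcal H_k]\le\sigma^2$.*

*Proof.* Fix $\mathcal H_k$ and the vectors $G_1,\dots,G_K$ that the oracle would give if all were read. They are independent of $R$. Let $\Pi_i$ be the orthogonal projector onto the span of the first $i$ of them, and put $r_i=\|\nabla_k-\Pi_i\nabla_k\|^2$. Then $\langle\nabla_k,e_i\rangle^2=r_{i-1}-r_i$.

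Averaging over $R$ gives $\mathbb E_Ru^k=\Pi_K\nabla_k$. By orthogonality and summation by parts,

$$\mathbb E_R\|u^k\|^2=\sum_{i=1}^K\frac{r_{i-1}-r_i}{\pi_i}\le\sum_{i=0}^{K-1}\big(\pi_{i+1}^{-1}-\pi_i^{-1}\big)r_i.$$

The coefficients on the right are non-negative. Now average over the stream, and use (4) and Jensen's inequality. ∎

The functions are non-smooth, and the oracle chooses its directions after seeing $y^k$. We therefore bound the finite-difference error uniformly over all directions.

**Lemma 3.** *We have $\mathbb E\|v^k-u^k\|^2\le L^2/N$.*

*Proof.* Fix the past before $y=y^k$ is drawn, and fix one function $\psi$. The function $D(w)=\psi(y+w)-\psi(y)-\langle\nabla\psi(y),w\rangle$ is convex and non-negative. Put

$$\omega_\psi=\frac1\tau\max_{\|e\|\le1}D(\tau e),\qquad\text{so that}\quad0\le\omega_\psi\le2L.$$

Let $c_1,\dots,c_n$ be the coordinate vectors, and let $\mu=\tau\sqrt n\le\lambda\varrho/2$. The ball of radius $\tau$ lies in the convex hull of the points $\pm\mu c_i$. Hence

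$$\tau\omega_\psi\le\sum_{i=1}^n\big[D(\mu c_i)+D(-\mu c_i)\big]=\sum_{i=1}^n\big[\psi(y+\mu c_i)+\psi(y-\mu c_i)-2\psi(y)\big].$$

Fix all coordinates of $y$ except the $i$-th, which we call $t$. It is uniform on an interval $[\alpha,\beta]$ of length $\lambda\varrho$. The $i$-th bracket equals $F(t)-F(t-\mu)$, where $F(t)=\psi(y+\mu c_i)-\psi(y)$ and $|F|\le L\mu$. Its integral over $[\alpha,\beta]$ is

$$\int_{\beta-\mu}^{\beta}F-\int_{\alpha-\mu}^{\alpha}F\le2L\mu^2.$$

Therefore $\mathbb E\omega_\psi\le2Ln^2\tau/(\lambda\varrho)$ and $\mathbb E\omega_\psi^2\le4L^2n^2\tau/(\lambda\varrho)$.

Each difference quotient in $v^k$ differs from $\langle\nabla_k,e_i\rangle$ by at most $\omega_{\psi_k}$. Since $\psi_k$ depends on $y$, we bound $\omega_{\psi_k}^2$ by the sum over all $m+1$ functions. This gives

$$\mathbb E\|v^k-u^k\|^2\le(m+1)\,\frac{4L^2n^2\tau}{\lambda\varrho}\sum_{i\le K}\pi_i^{-1}=\frac{L^2}{N}.\qquad∎$$

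We now estimate the probability of failure. Let $T$ be the first $k$ for which $y^k$ is an $\varepsilon$-solution, and put $T=N$ if there is none. If $T<N$, the output is an $\varepsilon$-solution. The event $\{k<T\}$ is determined by $\mathcal H_k$.

For $k<T$ we have $\psi_k(y^k)-\psi_k(x_*)>\varepsilon$. On a productive step this holds because $y^k$ is not an $\varepsilon$-solution. On a non-productive step it holds because $g_j(x_*)\le0$. By convexity,

$$\begin{aligned}\varepsilon<\langle\nabla_k,y^k-x_*\rangle={}&\langle v^k,x^k-x_*\rangle+\langle\nabla_k-u^k,x^k-x_*\rangle\\&+\langle u^k-v^k,x^k-x_*\rangle+\langle\nabla_k,y^k-x^k\rangle.\end{aligned}$$

Sum over $k<T$ and take expectations. The four terms are bounded as follows.

* Lemmas 2 and 3 give $\mathbb E\|v^k\|^2\le4\sigma^2$. By Lemma 1, the first term contributes at most $4\Theta_0\sigma\sqrt N$.
* By Lemma 2, after conditioning on $\mathcal H_k$, the second contributes at most $\sqrt2\,\Theta_0N\sqrt{\varphi_K}$.
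* By Lemma 3, the third contributes at most $\sqrt2\,\Theta_0L\sqrt N$.
* Since $\|y^k-x^k\|\le\sqrt2\,\Theta_0\lambda$, the fourth also contributes at most $\sqrt2\,\Theta_0L\sqrt N$.

Using $L\le\sigma$ and $4+2\sqrt2<7$, we obtain

$$\mathbb P(T=N)\le\frac{\mathbb ET}{N}\le\frac{\Theta_0}{\varepsilon}\Big(\frac{7\sigma}{\sqrt N}+2\sqrt{\varphi_K}\Big).\tag{5}$$

For the default choice, $\sigma^2=\sum_{i<N}\varphi_i$, $\varphi_N\le\sigma^2/N$ and $\mathbb ER\le1+\ln N$. The right side of (5) is then at most $9\Theta_0\sigma/(\varepsilon\sqrt N)$. The bound holds conditionally on any earlier runs, so failure probabilities multiply under repetition. This proves the main result.

**Theorem 2.** *Let the span condition (4) hold, and let*

$$\frac1N\sum_{i=0}^{N-1}\varphi_i\le\Big(\frac{\varepsilon}{36\,\Theta_0}\Big)^2.\tag{6}$$

*Then Algorithm 2 with the default choice returns an $\varepsilon$-solution of (1) with probability at least $3/4$. It makes $N$ mirror steps and $N$ checks of the constraints. On average, it reads at most $N(1+\ln N)$ vectors and asks for at most $N(2+\ln N)$ further values. The best output of $\lceil\log_4(1/\delta)\rceil$ runs is an $\varepsilon$-solution with probability at least $1-\delta$.*

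When the profile is known, the $\pi_i$ can be tuned as in multilevel Monte Carlo. For $s>0$ define

$$a_\ell=\sqrt{\varphi_{2^\ell-1}},\qquad J(s)=\sum_{\ell\ge0:\ a_\ell>s}2^{\ell/2}a_\ell,\qquad\mathcal C(s)=\frac{J(s)^2}{s^2}.\tag{7}$$

Take $s=\varepsilon/(36\Theta_0)$. We may assume $a_0=L>s$, since otherwise every point of $Q$ is an $\varepsilon$-solution. Let $\bar\ell$ be the last index with $a_{\bar\ell}>s$, and choose

$$K=2^{\bar\ell+1}-1,\qquad\pi_i=\frac{2^{-\ell/2}a_\ell}{a_0}\quad(2^\ell\le i<2^{\ell+1}),\qquad N=\Big\lceil\frac{a_0J(s)}{s^2}\Big\rceil.\tag{8}$$

Then $\varphi_K\le s^2$ and $\sigma^2\le\sum_{\ell\le\bar\ell}a_\ell^2/\pi_{2^\ell}=a_0J(s)\le Ns^2$. So (5) is at most $9\Theta_0s/\varepsilon=1/4$. Moreover, $\mathbb ER=\sum_i\pi_i=J(s)/a_0$ and $N\le2a_0J(s)/s^2$. We have proved the following.

**Theorem 3.** *Under (4), Algorithm 2 with the parameters (8) returns an $\varepsilon$-solution with probability at least $3/4$. On average it reads at most*

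$$2\,\mathcal C\Big(\frac{\varepsilon}{36\,\Theta_0}\Big)$$

*vectors. The number of steps and constraint checks obeys the same bound, and the mean number of further values obeys twice this bound.*

**Remark 2 (adaptivity).** The default choice does not use the profile. Let $N_\varepsilon$ be the least $N$ satisfying (6). Grouping the indices into blocks $2^\ell-1\le i<2^{\ell+1}-1$ gives $\sum_{i<N}\varphi_i\le J(s/2)^2+Ns^2/4$. Hence $N_\varepsilon\le\lceil\mathcal C(s/2)/3\rceil$. So Theorem 2 is within one logarithmic factor of the bound (7), for all profiles at once.

Nor does $N_\varepsilon$ have to be known. Run the algorithm with $N=1,2,4,\dots$ and keep the best output. Each run with $N\ge N_\varepsilon$ fails with probability at most $1/4$. Summing a geometric series shows that the stored point becomes an $\varepsilon$-solution after at most $6N_\varepsilon$ steps on average, and it then remains one.

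**Remark 3 (comparison with Theorem 1).** Make $t$ runs satisfying (6), and continue if necessary until some run has an output. The best output $\hat x$ satisfies $g(\hat x)\le\varepsilon$ almost surely, and

$$\mathbb Ef(\hat x)-f(x_*)\le\varepsilon+4^{-t}\sqrt2\,L\Theta_0.$$

So logarithmically many runs give an expected $2\varepsilon$-solution.

If (3) holds, the derivation of (5) with $y^k=x^k$ and $v^k=G_1$ gives failure probability at most $2M\Theta_0/(\varepsilon\sqrt N)$. This is valid for any norm and its dual. Outputs are compared by exact values, so one can make both kinds of run with equal budgets and obtain the better of the two guarantees.

## 5 Examples

We compute the profile for four classes of oracles. Write $\nabla=\nabla\psi(y)$. All distributions, weights and subspaces below may depend on $\psi$, $y$ and the past, and they are unknown to the method.

**Example 1 (unknown weights).** Let the $G_i$ be independent copies of $G$. Suppose that some real random variable $\rho$, jointly distributed with $G$, satisfies

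$$\mathbb E[\rho G]=\nabla,\qquad\mathbb E\|\rho G\|^2\le M^2.$$

Then $\|\nabla\|\le M$, and

$$\mathbb E\Big\|\nabla-\frac1{i+1}\sum_{t\le i}\rho_tG_t\Big\|^2\le\frac{\|\nabla\|^2+iM^2}{(i+1)^2}\le\frac{M^2}{i+1}.$$

So $\varphi_i=M^2/(i+1)$. The case $\rho=1$ contains (3). The class also contains normalized, norm-clipped and sign-flipped stochastic subgradients. It contains an average of $N_0$ convex $M_0$-Lipschitz terms sampled with unknown probabilities at least $1/(BN_0)$, with $M^2=BM_0^2$.

**Example 2 (adversarial answers).** Suppose that each position of the stream, independently with probability $p>0$, holds a fresh vector from Example 1. The other positions are filled by an adversary who may see all the honest vectors.

Extra vectors only enlarge the span. The number $X$ of honest vectors among the first $i$ is binomial, and $\mathbb E\frac1{X+1}\le\frac1{p(i+1)}$. Hence

$$\varphi_i=M^2\min\Big\{1,\frac1{p(i+1)}\Big\}.$$

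Values are indispensable here. For $p\le1/2$, a stream of random signs is consistent with both $f(x)=x$ and $f(x)=-x$.

**Example 3 (unknown weights and heavy tails).** In Example 1, assume only that $\mathbb E\|\rho G\|^\alpha\le M^\alpha$, where $1<\alpha<2$. For $i\ge1$, average the vectors $\rho_tG_t$ after replacing those longer than $Mi^{1/\alpha}$ by zero. The result lies in the span. Its squared bias and its variance are each at most $M^2i^{2/\alpha-2}$. So we may take $\varphi_i=4M^2(i+1)^{2/\alpha-2}$.

**Example 4 (large noise of low rank).** Let $\|\nabla\|\le L$ and $G_t=\nabla+\xi_t+\zeta_t$, with all noise vectors independent. Assume that $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|^2\le\sigma_0^2$. The $\zeta_t$ are symmetric and lie in a common subspace of dimension $r$. They need not have any moments.

Let $P$ be the orthogonal projector of $\mathbb R^i$ onto the row space of the matrix $(\zeta_1,\dots,\zeta_i)$. Put $\beta=(I-P)\mathbf 1/i$ and $\chi=\mathbf 1^\top P\mathbf 1$. Then $\sum_t\beta_t\zeta_t=0$ and $\|\beta\|^2\le1/i$, and

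$$\nabla-\sum_t\beta_tG_t=\frac\chi i\,\nabla-\sum_t\beta_t\xi_t.$$

By symmetry, $\chi$ has the law of $\eta^\top P\eta$, where $\eta$ is an independent vector of random signs. Hence $\mathbb E\chi^2\le r^2+2r\le3r^2$. Therefore $\varphi_0=L^2$ and

$$\varphi_i=\min\Big\{L^2,\ \frac{3r^2L^2}{i^2}+\frac{\sigma_0^2}{i}\Big\}\qquad(i\ge1).$$

Substituting these profiles into (7) gives the following bounds, where $\kappa=M\Theta_0/\varepsilon\ge2$.

| Oracle | Vectors read in Theorem 3 |
|---|---|
| Example 1 | $O(\kappa^2\ln^2\kappa)$ |
| Example 2 | $O(p^{-1}\kappa^2\ln^2\kappa)$ |
| Example 3 | $O_\alpha(\kappa^{\alpha/(\alpha-1)})$ |
| Example 4 | $O\Big(\frac{\Theta_0^2}{\varepsilon^2}\Big[(r+1)L^2+\sigma_0^2\ln^2\big(2+\frac{(rL+\sigma_0)\Theta_0}{\varepsilon}\big)\Big]\Big)$ |

With bounded, identically distributed noise, Example 4 satisfies (3). The constant $M$ in Theorem 1 then grows without limit with the size of $\zeta_t$, while our bound does not change.

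## 6 Lower Bounds

We show that (7) is the true complexity under the span condition. The proof combines several Nemirovski functions [20] on orthogonal subspaces, and hides their directions by a random rotation as in [25].

**Theorem 4.** *Let $Q$ be the unit ball, $d(x)=\|x\|^2/2$, $\Theta_0=\sqrt2$ and $g\equiv-1$. Fix integers $S,q$ and one of the following classes of oracles:*

1. *all oracles satisfying (4), where $\sqrt{\varphi_0}>10\varepsilon$ and $S\le\mathcal C(10\varepsilon)/128$;*
2. *the oracles of Example 2, where $\varepsilon\le M/2$ and $S\le M^2/(64p\varepsilon^2)$;*
3. *the oracles of Example 4 with $\sigma_0=0$, where $\varepsilon\le L/2$ and $S<(r+1)L^2/(8\varepsilon^2)$.*

*If $n$ is large enough, then every randomized method that reads at most $S$ vectors and asks for at most $q$ values finds an $\varepsilon$-solution with probability at most $1/4$ on some instance of the class.*

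*Proof.* **The function.** Take a finite set $\mathcal L$ of levels, with numbers $b_\ell>0$ and integers $n_\ell\ge1$ to be chosen below. Let $(w_{\ell t})$, for $\ell\in\mathcal L$ and $1\le t\le n_\ell$, be a uniformly random orthonormal family. Put

$$f(x)=\sum_{\ell\in\mathcal L}b_\ell\max_{t\le n_\ell}\big(\langle w_{\ell t},x\rangle-3t\theta\big),\qquad\text{where }\ 4\theta\sum_\ell b_\ell n_\ell=\frac\varepsilon8.$$

Let $t_\ell(x)$ be the least maximizing index at level $\ell$. For $F\subset\mathcal L$, put $W(F)=\sum_{\ell\in F}b_\ell^2/n_\ell$. Let $\bar w_\ell$ be the mean of the vectors of level $\ell$. Evaluating $f$ at the unit vector opposite to $\sum_\ell b_\ell\bar w_\ell$ gives $\min_Qf\le-\sqrt{W(\mathcal L)}$.

**Values do not reveal directions.** We run the method in a simulation that gives it extra information. With every point $x$ that it submits, including its output, it receives all the numbers $\langle w_{\ell t},x\rangle$. These determine $f(x)$ and the indices $t_\ell(x)$. The vectors of each level are also *disclosed* in order, at moments specified below. We abort if a submitted point has $|\langle w,x\rangle|>\theta$ for some undisclosed $w$. Without an abort, the offsets $3t\theta$ ensure that $t_\ell(x)$ is at most the first undisclosed index.

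Let $E$ be the span of the points submitted and the vectors disclosed so far. An orthogonal map fixing $E$ pointwise does not change the information received. So the conditional law of the family is invariant under such maps. If a new point is not in $E$, let $u$ be its normalized component orthogonal to $E$. By invariance, $\mathbb E\langle w,u\rangle^2\le1/(n-\dim E)$, conditionally on the past, for each $w$ in the family.

Let $\gamma^2$ be the sum of $\langle w,u\rangle^2$ over all $w$ and all such $u$. The number of terms and $\dim E$ are bounded independently of $n$. So for large $n$, we have $\gamma\le\min\{\theta,1\}/2$ with probability at least $7/8$.

On this event, the vectors $u$ and the disclosed vectors have Gram matrix at least $I/2$. A submitted point is a combination of them with coefficient vector of norm at most $\sqrt2$. An undisclosed $w$ is orthogonal to the disclosed vectors, so $|\langle w,x\rangle|\le\sqrt2\gamma\le\theta$. Thus there is no abort.

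Let $F$ be the set of fully disclosed levels at the end, and let $\hat x$ be the output. We have $\max_t\langle w_{\ell t},\hat x\rangle\ge\langle\bar w_\ell,\hat x\rangle$ for $\ell\in F$, and this maximum is at least $-\theta$ for $\ell\notin F$. Hence, without an abort,

$$f(\hat x)-\min_Qf\ge\sqrt{W(\mathcal L)}-\sqrt{W(F)}-\varepsilon/8.\tag{9}$$

**Class 1.** Put $s=10\varepsilon$, and let $\bar\ell$ be the last index with $a_{\bar\ell}>s$. Define

$$b_\ell^2=a_\ell^2-a_{\ell+1}^2\quad(\ell<\bar\ell),\qquad b_{\bar\ell}=a_{\bar\ell},\qquad B=\sum_{\ell\le\bar\ell}2^{\ell/2}b_\ell.$$

Since $a_\ell\le\sum_{\ell'\ge\ell}b_{\ell'}$, summing a geometric series gives $J(s)\le4B$. Also $B^2\ge2^{\bar\ell}s^2$. Put

$$\nu_\ell=\frac{4B\,2^{-\ell/2}b_\ell}{s^2},\qquad\mathcal L=\{\ell\le\bar\ell:\nu_\ell\ge1\},\qquad n_\ell=\lceil\nu_\ell\rceil.$$

The levels outside $\mathcal L$ contribute at most $\sum_{\ell\le\bar\ell}2^\ell s^2/(4B)\le B/2$ to $B$. For $\ell\in\mathcal L$ we have $\nu_\ell\le n_\ell\le2\nu_\ell$. Therefore

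$$W(\mathcal L)\ge\sum_{\ell\in\mathcal L}\frac{2^{\ell/2}b_\ell\,s^2}{8B}\ge\frac{s^2}{16},\qquad\frac{b_\ell^2}{n_\ell}\le\frac{2^\ell n_\ell\,s^4}{16B^2}.\tag{10}$$

The stream at $x$ has $w_{\ell,t_\ell(x)}$ in position $2^\ell$ for each $\ell\in\mathcal L$, and zeros elsewhere. After $i$ reads, let $\ell$ be the least integer with $2^\ell>i$, where $\ell\geq0$. The squared distance in (4) is at most $\sum_{\ell'\ge\ell}b_{\ell'}^2\le a_\ell^2\le\varphi_i$. So the oracle belongs to the class.

Whenever position $2^\ell$ of a stream is read, we disclose the next vector of level $\ell$, if any remains. This suffices to simulate the answer. A stream read to length $R$ causes disclosures only at levels with $2^\ell\le R$, and these powers sum to at most $2R$. Hence $\sum_{\ell\in F}2^\ell n_\ell\le2S$.

Since $S\le B^2/(8s^2)$, (10) gives $W(F)\le s^2/64\le W(\mathcal L)/4$. By (9), the error is at least $s/8-\varepsilon/8>\varepsilon$.

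**Classes 2 and 3.** Use a single level, with $b=M$ or $b=L$ respectively, and with $n_0=\lfloor b^2/(4\varepsilon^2)\rfloor\ge b^2/(8\varepsilon^2)$ vectors $w_t$. By (9), success without an abort requires all $n_0$ vectors to be disclosed.

For class 2, each answer is $Mw_{t(x)}$ with probability $p$ and zero otherwise. We disclose the next vector at each honest answer. By Markov's inequality, there are at least $n_0$ honest answers with probability at most $pS/n_0\le1/8$.

For class 3, the instance also contains independent standard Gaussian $n\times r$ matrices $Z_t$. An answer at a point with $t(x)=t$ is $Lw_t+AZ_t\eta$, where $A$ is large and $\eta$ is fresh and uniform on $[-1,1]^r$. Let $H_t$ be the matrix of the first $r$ vectors $\eta$ for index $t$, drawn in advance. It is almost surely invertible. The first $r$ answers with index $t$ are the columns of

$$AZ_t'H_t,\qquad Z_t'=Z_t+A^{-1}Lw_t\mathbf 1^\top H_t^{-1}.$$

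As $A\to\infty$, the joint law tends in total variation to the one in which the $Z'_t$ are standard Gaussian and independent of the $w_t$ and the vectors $\eta$. Choose $A$ so that the distance is at most $1/8$, and use the limiting law.

The first $r$ answers with index $t$ can then be given without using $w_t$. We disclose $w_t$ at the next such answer, after which $Z_t$ is determined. Disclosing everything takes $(r+1)n_0>S$ reads.

In every class, the success probability averaged over the instances is at most $1/4$. So it is at most $1/4$ for some instance. ∎

Stopping the algorithm of Theorem 3 at four times its mean number of reads leaves success probability at least $1/2$. Hence, on the unit ball in high dimension, the number of vectors needed for success probability $1/2$ lies between

$$\tfrac1{128}\,\mathcal C(10\varepsilon)\qquad\text{and}\qquad8\,\mathcal C(\varepsilon/51).$$

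For $\varphi_i=M^2/(i+1)$ and small $\varepsilon$, both sides have order $(M/\varepsilon)^2\ln^2(M/\varepsilon)$.

### 6.1 Why the Distance Is Euclidean

Theorem 2 has no analogue on the simplex with the distance in (4) measured in $\|\cdot\|_\infty$. The argument is of the kind used in adaptive sensing [3].

Let $f(x)=-\langle c_j+n^{-1/4}\xi,x\rangle$, where $c_j$ is a uniformly random coordinate vector and $\xi$ is standard Gaussian. Let the $G_i$ be independent random sign vectors for $i<\sqrt n$, and let $G_i=\nabla f$ afterwards.

With probability at least $1-2/n$, we have $\|\xi\|_\infty\le2\sqrt{\ln n}$. For $1\le i<\sqrt n$, the vector $\frac1i\sum_{t\le i}(G_t)_jG_t$ has $j$-th coordinate $1$, and its other coordinates are means of $i$ independent signs. So on this event the $\ell_\infty$ version of (4) holds with $\varphi_i=O(\ln n/(i+1))$.

A method making at most $\sqrt n/8$ calls sees only uninformative signs and linear measurements of $\nabla f$. We may take the measurements to be along orthonormal vectors. Let $P_j$ be the law of its observations given $j$, and let $P_0$ be their law when $c_j$ is removed. The chain rule gives

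$$\frac1n\sum_j\mathrm{KL}(P_0\,\|\,P_j)\le\frac1n\cdot\frac{\sqrt n}{2}\cdot\frac{\sqrt n}{8}=\frac1{16}.$$

At most one coordinate of a point of the simplex exceeds $1/2$. By Pinsker's inequality [10], the output therefore has $\hat x_j>1/2$ with probability at most $1/5+1/n$. For large $n$, on the event above, every $1/4$-solution has this property. So $\Omega(\sqrt n)$ calls are necessary even at constant accuracy.

## 7 Conclusions

When function values are exact, stochastic mirror descent with functional constraints does not need unbiased or bounded subgradients. In the Euclidean case, the complexity is determined by how fast the span of the oracle's answers approaches the gradient, through the quantity (7). One adaptive algorithm attains this complexity for all profiles up to a logarithm, and its tuned version attains it up to absolute constants.

The method relies on accurate values, including those of the objective, and its constraint checks are the same as in [2]. The factor $\ln^2\kappa$ is necessary for the class of all oracles with profile $M^2/(i+1)$. We do not know whether it is necessary for the smaller classes in Examples 1 and 2.
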